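\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Elim}{\mathsf{Elim}}
\newcommand{\Keep}{\mathsf{Keep}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\fault}{\mathit{fault}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\par\vspace*{1ex}\noindent\textbf{#1:}}

\title{Incentive Engineering for Concurrent Games\\ When the Agents' Goals Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal wants to steer a deterministic concurrent game by taxing its players. Each agent uses a pure finite-state strategy, and cares first about a Linear Temporal Logic (LTL) goal and second about its limit-average cost. The principal observes all actions and knows all costs, but she knows only that the agents' goals form one of finitely many listed profiles. She must commit to one finite-state taxation scheme, with no bound on its memory or on its real-valued rates. We consider requirements of two kinds, each about one goal profile and one LTL formula: that no Nash equilibrium outcome satisfies the formula, and that every ultimately periodic run satisfying it is an equilibrium outcome. We prove that deciding whether some scheme meets a Boolean combination of such requirements is \textsc{2ExpTime}-complete. If a scheme exists, one with doubly exponentially many states can be computed, and that many can be necessary. In particular, full Nash implementation by taxes, in the sense of Maskin, is decidable for social choice rules written in LTL. The special case of known goals includes the A-Nash implementation problem, for which Hyland, Gutierrez and Wooldridge conjectured that this upper bound fails. The proof shows that implementability always has a certificate that refers only to the order of the taxes.
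\end{abstract}

\section{Introduction}

\emph{Incentive engineering} uses taxes to change what self-interested agents choose to do, without changing what they are able to do. Wooldridge et al.~\cite{WEKL} studied it in Boolean games, where each agent has a logical goal that no tax can make it give up. Hyland, Gutierrez and Wooldridge~\cite{HGW} carried the model over to concurrent games. There, play lasts forever, goals are LTL formulae, and costs are limit averages. The principal may impose a \emph{dynamic taxation scheme}, a finite-state machine that sets taxes according to the history of play. They proved that it is \textsc{2ExpTime}-complete to decide whether a scheme can make an objective true in \emph{some} Nash equilibrium. For \emph{all} equilibria they proved \textsc{2ExpTime}-hardness and conjectured that there is no matching upper bound. They also characterised the finite sets of strategy profiles that taxes can eliminate.

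The principal of~\cite{HGW} knows every agent's goal. Implementation theory, as founded by Maskin~\cite{Maskin}, begins from the fact that a real principal does not. The agents know each other's preferences, while the principal knows only a set of possibilities. She must fix one set of rules whose equilibria are right whichever possibility is true. We pose this problem for dynamic taxation. Given a finite list of goal profiles, and for each an LTL description of the desired runs, is there a single scheme under which each profile has only desired equilibrium outcomes, or exactly the desired ones?

We show that these questions, and Boolean combinations of the requirements they are built from, are decidable in \textsc{2ExpTime}, and we construct a scheme when there is one (Theorem~\ref{thm:main}). Apart from the principal's uncertainty, the model is that of~\cite{HGW}: arenas are deterministic, actions are observed, costs are known, strategies are pure and finite-state, and taxes have no budget. With a single profile, the theorem refutes the conjecture above and decides the eliminability of infinite, LTL-definable sets of equilibria.

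The main obstacle is that neither the memory of a scheme nor its set of rates is given in advance. A run that serves as a cheap escape under one profile may have to be eliminated under another, which calls for a still cheaper run, and so on. Two profiles can force this process to go on forever (Proposition~\ref{prop:two}). Moreover, averages allow trade-offs among the costs of several agents, and finite-state agents may have no best response. We show that all of these effects are captured by a certificate that only \emph{compares} numbers (Theorem~\ref{thm:char}). A tree automaton can search for the comparisons, and suitable numbers can be filled in afterwards.

\section{Preliminaries}

\head{Arenas and Runs}
An \emph{arena} has a finite set $S$ of states, an initial state, agents $N=\{1,\dots,n\}$, and finite non-empty action sets $Ac_i$. We write $A=\prod_i Ac_i$ and $A_{-i}=\prod_{j\ne i}Ac_j$. The arena also has a transition function $S\times A\to S$, a cost function $\mathcal C:S\times A\to\R_+^n$, and a labelling of states by sets of propositions. In inputs to algorithms, these are explicit tables and costs are rational.

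We identify \emph{histories} with words in $A^*$ and \emph{runs} with words in $A^\omega$. A \emph{lasso} is an ultimately periodic word. A function on $A^*$ is \emph{regular} if it is the output of a deterministic finite-state machine. For regular $f:A^*\to\R$ and a lasso $\rho$, we write $\bar f(\rho)$ for the limit average of $f$ over the prefixes of $\rho$. A condition holds \emph{almost always} on a run if it holds at all but finitely many prefixes.

\head{Temporal Logic and Automata}
LTL formulae are evaluated on the sequence of state labels of a run. A parity condition holds if the greatest priority seen infinitely often is even. We use three standard facts.
\begin{itemize}
\item[(F1)] The runs satisfying $\varphi$ are recognised by a nondeterministic B\"uchi automaton with $|S|\,2^{O(|\varphi|)}$ states~\cite{VW}, and by a deterministic parity automaton with $|S|\,2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ priorities~\cite{Piterman}.
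\item[(F2)] A non-empty $\omega$-regular language contains a lasso. The winner of an $\omega$-regular game on a finite graph has a finite-state winning strategy~\cite{BL}.
\item[(F3)] An alternating parity tree automaton with at most $m$ states and priorities has an equivalent nondeterministic one with $2^{\poly(m)}$ states and $\poly(m)$ priorities~\cite{MS}. Hence, on labellings of the tree $A^*$, its emptiness is decidable in time $2^{\poly(m,|A|)}$ times a polynomial in the size of its transition table. If the language is non-empty, the procedure returns a regular member with $2^{\poly(m)}$ states.
\end{itemize}

\head{Strategies and Goals}
A \emph{strategy} of agent $i$ is a regular function $A^*\to Ac_i$. A strategy profile generates a lasso. A \emph{goal profile} is a tuple $\theta=(\gamma_1,\dots,\gamma_n)$ of LTL formulae.

\section{Taxation Schemes}

A \emph{dynamic taxation scheme}, or simply a \emph{scheme}, is a finite-state machine that reads action profiles. Each of its states specifies a function $\tau:S\times A\to\R_+^n$, which is added to $\mathcal C$ in the current round~\cite{HGW}.

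Only the sum of cost and tax matters to the agents. Call a regular function $p:A^*\to\R^n$ a \emph{price}. A scheme induces the price in which $p(ha)$ is the total paid in the last round of $ha$; the value $p(\varepsilon)$ is irrelevant. Conversely, given a price $p$, a scheme can run the machine for $p$ and charge $\tau(s,a)=p(ha)-\mathcal C(s,a)+\kappa$ after history $h$, where the constant $\kappa$ makes all taxes non-negative. Adding a constant changes no preference, so we use schemes and prices interchangeably.

Preferences are lexicographic. Agent $i$ \emph{strictly prefers} a lasso $\rho'$ to a lasso $\rho$ if only $\rho'$ satisfies $\gamma_i$, or if they agree on $\gamma_i$ and $\bar p_i(\rho')<\bar p_i(\rho)$. A strategy profile is a \emph{Nash equilibrium} if no agent can obtain a strictly preferred run by changing only its own strategy. We write $\Out(\theta,p)$ for the set of runs generated by Nash equilibria under goals $\theta$ and price $p$.

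\begin{example}\label{ex:two}
A contractor (agent 1) receives offers numbered $0,1,2,\dots$, whose kinds alternate between $0$ and $1$. At each offer she quits or stays on call. If she stays, a client (agent 2) may hire her for good. She can do only one kind of job, and the principal does not know which. The principal does not want her to quit at a job that she can do.

Formally, both agents have actions $\{0,1\}$ and there are no costs. A state consists of two flags, $\fault_1$ and $\fault_2$, and one of the locations $u_q,v_q,e_q,f_q$ with $q\in\{0,1\}$. Play starts at $u_0$ with no flag raised. At $u_q$, agent 1 moves to $v_q$ by playing $0$ and quits to $e_q$ by playing $1$. At $v_q$, agent 2 moves to $u_{1-q}$ by playing $0$ and to $f_q$ by playing $1$. The locations $e_q$ and $f_q$ are absorbing. The flag $\fault_1$ is raised if agent 1 plays $1$ at an absorbing location, and $\fault_2$ is raised if agent 2 plays $1$ outside $\{v_0,v_1\}$. Both are raised if the two actions differ at $v_0$ or $v_1$. Flags stay raised. The two goal profiles and the corresponding objectives are
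\[
\theta_q=\big(\G\neg(\fault_1\vee f_{1-q}),\ \G\neg\fault_2\big),\qquad
\Upsilon_q=\G\neg e_q\vee\F(\fault_1\vee\fault_2).
\]
\end{example}

\section{Nash Implementation}

\head{Specifications}
For a goal profile $\theta$ and an LTL formula $\psi$, we define two \emph{atoms}, which are properties of a price $p$:
\begin{itemize}
\item $\Elim(\theta,\psi)$ holds if no run in $\Out(\theta,p)$ satisfies $\psi$.
\item $\Keep(\theta,\psi)$ holds if every lasso that satisfies $\psi$ belongs to $\Out(\theta,p)$.
\end{itemize}
A \emph{literal} is an atom or its negation. A \emph{specification} is a Boolean combination of atoms, in which different atoms may have different goal profiles.
\begin{quote}
\underline{\textsc{Tax Synthesis}}:\\
\emph{Given}: An arena and a specification.\\
\emph{Question}: Does some dynamic taxation scheme satisfy the specification?
\end{quote}
Suppose that the principal has a finite set $\Theta$ of possible goal profiles and an objective $\Upsilon_\theta$ for each. \emph{A-Nash implementation} asks that every profile have an equilibrium, and that all its equilibria meet its objective. \emph{Full implementation} asks that the equilibrium outcomes of $\theta$ be exactly the lassos satisfying $\Upsilon_\theta$. These are the specifications
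\[
\bigwedge_{\theta\in\Theta}\big(\Elim(\theta,\neg\Upsilon_\theta)\wedge\neg\Elim(\theta,\top)\big)
\qquad\text{and}\qquad
\bigwedge_{\theta\in\Theta}\big(\Elim(\theta,\neg\Upsilon_\theta)\wedge\Keep(\theta,\Upsilon_\theta)\big).
\]
The problem left open in~\cite{HGW} is the first of these with $|\Theta|=1$.

\begin{theorem}\label{thm:main}
\textsc{Tax Synthesis} is \textsc{2ExpTime}-complete. If some scheme satisfies the specification, then one with rational taxes and doubly exponentially many states can be computed in doubly exponential time. In particular, for a listed set $\Theta$ of goal profiles, A-Nash implementation is \textsc{2ExpTime}-complete and full implementation is in \textsc{2ExpTime}.
\end{theorem}

The next proposition shows what can go wrong with unknown goals. Proofs omitted from this section are given in full in Section~\ref{sec:supp}.

\begin{proposition}\label{prop:two}
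In Example~\ref{ex:two}, for each $q$ separately, a scheme with taxes in $\{0,1\}$ A-Nash implements $\Upsilon_q$ under $\theta_q$. A tax with infinite memory does so for both values of $q$ at once. No finite-state scheme does so for both.
\end{proposition}

\head{Duels}
The \emph{duel} of agent $i$ is a two-player game between $i$ and the coalition of all other agents. In each round the coalition picks $x\in A_{-i}$, and then $i$ picks $y\in Ac_i$. A \emph{position} is a history $h$ or a pair $(h,x)$. A play from a position determines a run, which includes the prefix $h$. A player \emph{forces} a property from a position if it has a finite-state strategy under which every consistent lasso has the property.

With finite memory, a player may be able to approach an average without attaining it, because it must attend to its goal from time to time. To describe this, we use the \emph{timed duel} for a player $X$, in which the opponent announces after each round whether a clock \emph{ticks}. Player $X$ sees these announcements. Let $\varphi$ be a formula, $f:A^*\to\R$ regular, and $c\in\R$. A finite-state strategy of $X$ in the timed duel is \emph{$(\varphi,f,c)$-paced} if every consistent ultimately periodic play satisfies $\varphi$ when it has infinitely many ticks, and has $\bar f\le c$ otherwise.

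\begin{proposition}\label{prop:duel}
Let $X$ be either player of a duel and let $\pi$ be a position. Let $W$ be the set of $t\in\R$ such that $X$ forces ``$\varphi$ and $\bar f\le t$'' from $\pi$.
\begin{itemize}
\item[(a)] The opponent of $X$ forces ``if $\varphi$ then $\bar f\in W$'' from $\pi$.
\item[(b)] $X$ has a $(\varphi,f,c)$-paced strategy from $\pi$ if and only if $(c,\infty)\subseteq W$.
\end{itemize}
\end{proposition}

\head{Equilibrium Outcomes}
A \emph{role} is a triple $k=(i,\gamma,b)$, where $\gamma$ is a goal that some profile in the specification gives to agent $i$, and $b\in\{0,1\}$ records whether the goal is met. Given $\theta$ and a run $\rho$, the \emph{active role} of $i$ is $(i,\gamma_i,b)$, where $b=1$ exactly when $\rho\models\gamma_i$.

A \emph{ray} is a downward-closed subset of $\R$. Rays are linearly ordered by inclusion. The rays $\emptyset$ and $\R$ are closed, and have suprema $-\infty$ and $+\infty$. Fix a price $p$. For a position $\pi$ of the duel of $i$, define the rays
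\begin{align*}
D_{(i,\gamma,1)}(\pi)&=\{t:\text{the coalition forces ``$\neg\gamma$ or $\bar p_i\ge t$'' from }\pi\},\\
D_{(i,\gamma,0)}(\pi)&=\{t:\text{the coalition forces ``$\neg\gamma$ and $\bar p_i\ge t$'' from }\pi\}.
\end{align*}
Thus $t\in D_k(\pi)$ means that an agent in role $k$ who pays $t$ can be prevented from doing better from $\pi$. Clearly $D_k(h,x)=\bigcap_y D_k(h\cdot(x,y))$.

Let $W$ be as in Proposition~\ref{prop:duel}, with $X=i$, $\varphi=\gamma$ and $f=p_i$, and put $\inf\emptyset=+\infty$. Then
\begin{equation}\label{eq:closed}
D_{(i,\gamma,1)}(\pi)=\{t\in\R: t\le\inf W\}.
\end{equation}
Indeed, part (a) gives the inclusion from right to left, and if $t>\inf W$ then $i$ forces $\gamma$ at a cost below $t$. Since $p$ is bounded, this ray is closed and non-empty.

We accumulate these constraints along a history by setting
\[
U_k(\varepsilon)=\R,\qquad U_k(ha)=U_k(h)\cap D_k(h,a_{-i}).
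\]
The ray $D_k(h)$ depends only on the states reached on $h$ by the machine for $p$ and the parity automaton for $\gamma$. Hence $U_k$ is regular, and along each run $\rho$ it reaches a final value $U_k(\rho)$.

\begin{proposition}\label{prop:ne}
A lasso $\rho$ belongs to $\Out(\theta,p)$ if and only if $\bar p_i(\rho)\in U_k(\rho)$ for every agent $i$, where $k$ is the active role of $i$.
\end{proposition}

\head{Certificates}
A \emph{labelling} $(w,V)$ assigns to each history $h$ a vector $w(h)\in\R^n$ and, for each role $k=(i,\gamma,b)$, a ray $V_k(h)$. We require that:
\begin{itemize}
\item $V_k(\varepsilon)=\R$, $V_k(ha)\subseteq V_k(h)$, and $V_k(ha)$ depends only on $(h,a_{-i})$;
\item $V_k(h)$ is closed and non-empty if $b=1$;
\item $V_k$ changes only finitely often along each run.
\end{itemize}
Think of $w$ as a price and of $V_k$ as a claimed value of $U_k$. Put $c_k=\sup V_k$. We say that $V_k$ \emph{drops} at the position $(h,a_{-i})$ if $V_k(ha)\ne V_k(h)$. We say that $w_i$ \emph{stays within} a ray $R$ on a run if $w_i\le\sup R$ almost always and $w_i\in R$ infinitely often. For regular $w$ and a lasso, this implies $\bar w_i\in R$.

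Each role $k=(i,\gamma,b)$ has two tests. They are played in the timed duel, and ``can ensure'' means that some strategy gives the stated property on \emph{all} consistent plays.
\begin{itemize}
\item[(C)] From every $h\ne\varepsilon$ with $V_k(h)\ne\emptyset$, the coalition can ensure that $V_k$ never drops and that the following holds.
\begin{itemize}
\item Case $b=1$: if $\gamma$ holds, then $w_i\ge c_k$ almost always.
\item Case $b=0$: if there are infinitely many ticks, then $\gamma$ fails. If there are finitely many ticks or $V_k(h)$ is closed, then $w_i\ge c_k$ almost always.
\end{itemize}
\item[(D)] From every position at which $V_k$ drops, agent $i$ can ensure the following.
\begin{itemize}
\item Case $b=1$: if there are infinitely many ticks, then $\gamma$ holds. Otherwise $w_i\le c_k$ almost always.
\item Case $b=0$: if $\gamma$ fails, then $w_i$ stays within the final value of $V_k$.
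\end{itemize}
\end{itemize}

Given $\theta$ and a run, let $V^i$ be the final ray of the active role of $i$, and let $c^i=\sup V^i$. A \emph{ladder} for the run is a chain $N=J_0\supsetneq J_1\supsetneq\dots\supsetneq J_m$, with $m\ge0$ and $J_m$ possibly empty, such that:
\begin{itemize}
\item[(L1)] for each $s\in\{1,\dots,m\}$, there are infinitely many prefixes at which $w_j\le c^j$ for all $j\in J_{s-1}$, with strict inequality for all $j\in J_{s-1}\setminus J_s$;
\item[(L2)] almost always, $w_j\in V^j$ for all $j\in J_m$.
\end{itemize}
A ladder describes how to satisfy all agents by repeating different parts of the run at very different frequencies. Each literal has one test:
\begin{itemize}
\item $\Elim(\theta,\psi)$: no run satisfying $\psi$ has a ladder.
\item $\Keep(\theta,\psi)$: on every run satisfying $\psi$, each $w_i$ stays within $V^i$.
\item $\neg\Elim(\theta,\psi)$: on some run satisfying $\psi$, for every $i$, $w_i\in V^i$ almost always.
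\item $\neg\Keep(\theta,\psi)$: on some run satisfying $\psi$, for some $i$, $w_i\notin V^i$ almost always.
\end{itemize}

Let $\Lambda$ be a set of literals over the atoms of the specification. A \emph{certificate} for $\Lambda$ is a labelling that passes (C) and (D) for every role, and passes the test of every literal in $\Lambda$. No test adds or averages numbers. A labelling is \emph{steep} if all values $w_i(h)$ and all finite values $c_k(h)$ are integer powers of $n+1$.

\begin{theorem}\label{thm:char}
The following are equivalent:
\begin{enumerate}
\item Some scheme satisfies all literals in $\Lambda$.
\item $\Lambda$ has a certificate.
\item $\Lambda$ has a regular steep certificate.
\end{enumerate}
\end{theorem}

The next three propositions give the implications $1\Rightarrow2$, $2\Rightarrow3$ and $3\Rightarrow1$.

\begin{proposition}\label{prop:complete}
If a price $p$ satisfies all literals in $\Lambda$, then $\Lambda$ has a certificate.
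\end{proposition}

\begin{proof}
We take $V_k=U_k$, computed for $p$. These rays meet the requirements on a labelling. The vector $w$ will be the average of $p$ over the cycle most recently completed in a suitable finite machine.

\smallskip\noindent\emph{Step 1: strategies.}
Fix a role $k=(i,\gamma,b)$. Let $h\ne\varepsilon$ have $U_k(h)\ne\emptyset$, and put $c=\sup U_k(h)$. We have $U_k(h)\subseteq D_k(h)$. If $b=0$, then $c$ is finite because $p$ is bounded. Choose a coalition strategy from $h$ as follows.
\begin{itemize}
\item If $b=1$, it forces ``if $\gamma$ then $\bar p_i\ge c$''. This is possible by Proposition~\ref{prop:duel}(a) and~\eqref{eq:closed}.
\item If $b=0$ and $U_k(h)$ is closed, it forces ``$\neg\gamma$ and $\bar p_i\ge c$''. This is possible because $c\in D_k(h)$.
\item Otherwise it is $(\neg\gamma,-p_i,-c)$-paced. This is possible by Proposition~\ref{prop:duel}(b).
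\end{itemize}
From any position $\pi$ that this strategy allows, its continuation is a strategy of the same kind. So $D_k(\pi)\supseteq U_k(h)$, using Proposition~\ref{prop:duel}(b) in the third case. Hence $U_k$ never drops under this strategy.

At a position $\pi$ where $U_k$ drops, the new ray is $D_k(\pi)$. Choose a strategy of $i$ from $\pi$ as follows.
\begin{itemize}
\item If $b=1$, it is $(\gamma,p_i,\sup D_k(\pi))$-paced. This is possible by~\eqref{eq:closed} and Proposition~\ref{prop:duel}(b).
\item If $b=0$, it forces ``if $\neg\gamma$ then $\bar p_i\in D_k(\pi)$''. This is Proposition~\ref{prop:duel}(a), with $X$ the coalition, $\varphi=\neg\gamma$ and $f=-p_i$.
\end{itemize}
In test (D), agent $i$ switches at every drop to the strategy chosen for that drop. On each play it therefore follows, from some point on, the strategy chosen for the final ray.

These choices need depend only on the role, the ray, the pending coalition move, and the states of the machine for $p$ and the automaton for $\gamma$. So finitely many strategy machines suffice. Let $Z$ be the disjoint union of their state sets, and let $\delta(z,a)$ be the successor of $z$ on profile $a$ with no tick.

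\smallskip\noindent\emph{Step 2: the machine $H$.}
For each negative literal in $\Lambda$, fix a lasso that witnesses it under $p$. Let $H$ be the product of the following deterministic machines over $A$:
\begin{itemize}
\item the machines for $p$ and for all $U_k$;
\item parity automata for all goals and all formulae $\psi$ in the specification;
\item for each witness, a machine that follows it and enters a sink on leaving it;
\item a \emph{list machine}, whose states are the orderings of $Z$.
\end{itemize}
On reading $a$, the list machine applies $\delta(\cdot,a)$ to each entry, keeps the first copy of each result, and appends the missing elements in a fixed order. The index of $\delta(z,a)$ in the new list is at most the index of $z$ in the old one. So if a strategy is started at any time and receives only finitely many ticks, its state eventually keeps a fixed index in the list.

\smallskip\noindent\emph{Step 3: the vector $w$.}
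Each transition of $H$ carries the value of $p$ at its target. While reading a history, push the transitions of $H$ onto a stack. Whenever the path on the stack repeats a state, pop the simple cycle just formed. Let $w(h)$ be the average of $p$ over the cycle popped most recently, or $0$ if there is none.

Let $\rho$ be any run. Let $E$ be the set of transitions that it uses infinitely often, and $Y$ the finite set of values that $w$ takes infinitely often on it. The stack has bounded height, so the cycles popped infinitely often have union $E$. Their averages form the set $Y$. Take a positive number of copies of each of these cycles. The resulting multigraph is connected and balanced, so it has an Eulerian circuit. After any sufficiently long prefix of $\rho$, we can repeat this circuit forever. Call the resulting lassos \emph{variants} of $\rho$. They have four properties.
\begin{itemize}
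\item[(i)] Every convex combination of $Y$ with positive rational coefficients is the value of $\bar p$ on a variant, for any sufficiently long prefix. It suffices to choose the numbers of copies accordingly.
\item[(ii)] A variant agrees with $\rho$ on all goals, all formulae $\psi$ and all final rays, since it too uses exactly the transitions in $E$ infinitely often.
\item[(iii)] The only variant of a witness is the witness itself, since a variant avoids the sink.
\item[(iv)] Suppose that from some position on, $\rho$ follows a strategy of Step 1 with finitely many ticks. Then so does every variant that branches off late enough, if it is given no further ticks.
\end{itemize}
To see (iv), let $j$ be the final index of the strategy's state in the list. Every transition in $E$ occurs in $\rho$ after this index has settled. So its profile $a$ is allowed by the $j$-th entry $z$ of its source, and the $j$-th entry of its target is $\delta(z,a)$. Induction along the variant gives the claim. Strategies that are not paced ignore ticks, so (iv) applies to all their plays.

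Each $y\in Y$ is a limit of the combinations in (i), and the complement of a ray is convex. This gives the following rule.
\begin{itemize}
\item[$(*)$] If all variants that branch off late enough have $\bar p_i$ in a ray $R$, then $w_i$ stays within $R$ on $\rho$. If they all have $\bar p_i\ge c$, then $w_i\ge c$ almost always on $\rho$.
\end{itemize}

\smallskip\noindent\emph{Step 4: the tests.}
Consider (C) and (D), played with the strategies of Step 1. The requirements that $\gamma$ hold or fail when there are infinitely many ticks are true on all consistent ultimately periodic plays. They are $\omega$-regular, so by (F2) they are true on all consistent plays. For each requirement on $w_i$, the chosen strategy guarantees the corresponding bound on $\bar p_i$ for consistent lassos. By (ii) and (iv), this bound holds on late variants of the play. The requirement now follows from $(*)$.

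If $\Keep(\theta,\psi)\in\Lambda$ and $\rho\models\psi$, all variants of $\rho$ lie in $\Out(\theta,p)$. The test follows from Proposition~\ref{prop:ne} and $(*)$. If $\rho$ is a witness, then (i) and (iii) give $Y=\{\bar p(\rho)\}$. The test of its literal follows from Proposition~\ref{prop:ne}.

Finally, let $\Elim(\theta,\psi)\in\Lambda$, and suppose that a run $\rho\models\psi$ has a ladder. Choose $y^1,\dots,y^m\in Y$ that satisfy the inequalities in (L1). For a large integer $B$, give weight $1$ to every element of $Y$, and additional weight $B^{m+1-s}$ to $y^s$. Let $v$ be the weighted average. For $j\in J_m$, (L2) and convexity give $v_j\in V^j$. Let $j\in J_{s-1}\setminus J_s$. If $c^j=+\infty$, then $v_j\in V^j$ trivially. Otherwise $y^1_j,\dots,y^{s-1}_j\le c^j$ and $y^s_j<c^j$. So the weighted sum of the differences $y_j-c^j$ is at most
\[
B^{m+1-s}(y^s_j-c^j)+O(B^{m-s}),
\]
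which is negative for large $B$. Thus $v_j\in V^j$ for all $j$. By (i), (ii) and Proposition~\ref{prop:ne}, some variant satisfies $\psi$ and lies in $\Out(\theta,p)$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:auto}
Whether $\Lambda$ has a certificate is decidable in doubly exponential time. If it has one, a regular steep certificate with doubly exponentially many states can be computed in doubly exponential time.
\end{proposition}

The proof, in Section~\ref{sec:supp}, uses a tree automaton to find a regular pattern of comparisons that passes the tests. In a regular pattern, finitely many drops on each branch means boundedly many. This bound lets a finite machine choose the numbers as play unfolds.

\begin{proposition}\label{prop:sound}
If $(w,V)$ is a regular steep certificate for $\Lambda$, then the price $w$ satisfies all literals in $\Lambda$.
\end{proposition}

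\begin{proof}
Let $D_k$ and $U_k$ now refer to the price $w$. We first prove that $V_k=U_k$. By (F2), the strategies in (C) and (D) can be taken finite-state. Where no pacing is needed, we use them in the plain duel by imagining a tick after every round.

Test (C) gives $V_k(h)\subseteq D_k(h)$ for $h\ne\varepsilon$. This is immediate if $b=1$ or $V_k(h)$ is closed. Otherwise the strategy is $(\neg\gamma,-w_i,-c_k(h))$-paced, and Proposition~\ref{prop:duel}(b) applies. Since $V_k(ha)$ does not depend on $a_i$, we obtain
\[
V_k(ha)\subseteq V_k(h)\cap D_k(h,a_{-i}).
\]
If there is no drop, equality is clear. At a drop, we show that $D_k(h,a_{-i})\subseteq V_k(ha)$. If $b=1$, the strategy in (D) is $(\gamma,w_i,c_k(ha))$-paced, because $c_k$ never increases. The inclusion follows from Proposition~\ref{prop:duel}(b) and~\eqref{eq:closed}, as $V_k(ha)$ is closed. If $b=0$, take $t\in D_k(h,a_{-i})$ and play a coalition strategy witnessing this against the strategy in (D). The resulting lasso violates $\gamma$, and has $t\le\bar w_i$ and $\bar w_i\in V_k(ha)$. So $t\in V_k(ha)$. Thus $V_k$ obeys the recursion that defines $U_k$, and $V_k=U_k$.

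By Proposition~\ref{prop:ne}, a lasso is therefore in $\Out(\theta,w)$ exactly when $\bar w_i\in V^i$ for all $i$. This proves the $\Keep$ literals. For a negative literal, the runs that witness its test form a non-empty $\omega$-regular set, which contains a lasso. Rays and their complements are convex, so this lasso witnesses the literal.

For the $\Elim$ literals, it suffices to show that every $\rho\in\Out(\theta,w)$ has a ladder. Each $V^j$ is non-empty, so $c^j$ is $+\infty$ or a power of $n+1$. Consider one period of the eventually periodic sequence of labels on $\rho$. Start with $J=N$. If $J$ satisfies (L2), stop. Otherwise consider, at each prefix in the period,
\[
z=\sum_{j\in J}\Big(\frac{w_j}{c^j}-1\Big),\qquad\text{where } w_j/\infty=0.
\]
The average of $z$ is at most $0$. Wherever some $j\in J$ has $w_j>c^j$, steepness gives $z\ge(n+1)-|J|>0$.

Suppose that $z\ge0$ throughout the period. Then $z=0$ throughout, so $w_j=c^j$ throughout for all $j\in J$. Since $\bar w_j\in V^j$, the set $J$ satisfies (L2), contrary to assumption. So $z<0$ at some prefix in the period. There $w_j\le c^j$ for all $j\in J$, and at least one inequality is strict. Remove from $J$ the agents with strict inequality, and repeat. The process ends, because the empty set satisfies (L2), and it produces a ladder.
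\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enumerate the truth assignments to the atoms that make the specification true. Each gives a set $\Lambda$ of literals. By Theorem~\ref{thm:char}, a scheme exists exactly when one of these sets has a certificate. Proposition~\ref{prop:auto} decides this and computes a regular steep certificate, whose price works by Proposition~\ref{prop:sound}. Hardness already holds for A-Nash implementation with one goal profile and objective $\top$~\cite[Section~4]{HGW}.
\end{proof}

The doubly exponential number of states cannot be avoided in general.

\begin{proposition}\label{prop:size}
There is a fixed arena with full implementation instances of size $O(m^2)$ that some scheme satisfies, but no scheme with fewer than $2^{2^m}$ states satisfies.
\end{proposition}

\section{Related Work and Conclusions}

The model comes from~\cite{HGW}, which builds on work about taxes in one-shot Boolean games~\cite{WEKL,HTW}. Equilibrium design~\cite{GNPW} and its version with reward machines~\cite{NP} concern agents with known mean-payoff objectives and a designer with a budget. Other algorithms analyse equilibria when preferences are part of the input. They cover strict $\epsilon$-equilibria for lexicographic LTL and mean-payoff preferences~\cite{GMPRSW}, and Nash equilibria for $\omega$-automatic preferences~\cite{BFGR}. Here the quantitative part of the preferences is what must be found, and it must serve several games at once. That requirement is Maskin's~\cite{Maskin}, although his designer may choose the whole game form, whereas ours may only add taxes. Mittelmann et al.~\cite{MMMP} also synthesise whole mechanisms, by reduction to satisfiability in a quantitative strategy logic.

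Several of our tools are adapted from earlier work. Proposition~\ref{prop:ne} is a version of the usual description of equilibria by punishment values~\cite{UW}. Proposition~\ref{prop:duel}(a) is close to results on mean-payoff parity and energy parity games~\cite{CHJ,CD}. We prove it for real weights by the edge-splitting argument for half-positional determinacy~\cite{Kop}. The ticks resemble the alternating-colour technique of~\cite{KPV}. The cycle decomposition goes back to~\cite{EM}, and the list machine is a form of appearance record~\cite{GH}. Exibard, Filiot and Khalimov~\cite{EFK} replace ordered data by comparisons, obtain bounds from regularity, and assign numbers online by keeping gaps wide. Proposition~\ref{prop:auto} follows that plan, with smaller gaps because our thresholds only decrease. The main new step is the equivalence between real-valued taxation and ordinal certificates, in Propositions~\ref{prop:complete} and~\ref{prop:sound}.

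In this model, then, uncertainty over finitely many goal profiles leaves implementation in the same complexity class as checking that a single game has an equilibrium. The proof relies on the principal's ability to cancel the original costs, on observed actions, and on pure finite-state strategies. It does not cover unknown costs, tax budgets, hidden actions or randomised play.

\section{Supplementary Material}\label{sec:supp}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The runs that violate $\Upsilon_q$ are exactly the runs
\[
\rho_d=(0,0)^{2d}(1,0)(0,0)^\omega\qquad\text{with } d\equiv q \pmod 2 .
\]
Suppose that agent 1 pays $t_d\ge0$ in every round after quitting at offer $d$, and that there are no other taxes. Then $(0,0)^\omega$ is an equilibrium outcome under both profiles, since both agents meet their goals at no cost.

If $t_d>t_{d+1}$ and $d\equiv q$, then $\rho_d$ is not an equilibrium outcome under $\theta_q$. Indeed, agent 1 can stay on call at offer $d$ and match the action that agent 2's strategy prescribes next. She then quits at offer $d+1$ if it comes, and plays $0$ at absorbing locations. She meets her goal and pays $0$ or $t_{d+1}$. So the choice $t_d=1$ for $d\equiv q$, and $t_d=0$ otherwise, works for $\theta_q$. The choice $t_d=1/(d+1)$ works for both profiles.

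Now take any finite-state scheme, and let $t_d$ be the cost of $\rho_d$ to agent 1. It is determined by the states of the scheme and the arena just after she quits, so it takes finitely many values. Let $d$ be least with $t_{d+1}\ge t_d$, and let $q\equiv d$. Then $t_d=\min\{t_0,\dots,t_{d+1}\}$. Let agent 1 play her actions in $\rho_d$, and let agent 2 play $1$ exactly after the history $(0,0)^{2d+3}$. This profile generates $\rho_d$. Any deviation by agent 2 that changes the run raises $\fault_2$. The only runs that agent 1 can obtain while meeting her goal in $\theta_q$ are $\rho_0,\dots,\rho_{d+1}$. So the profile is a Nash equilibrium under $\theta_q$, and it violates $\Upsilon_q$.
\end{proof}

For Proposition~\ref{prop:duel} we need a determinacy lemma. In a finite turn-based game graph, the \emph{period vector} of an ultimately periodic play counts the occurrences of each edge in a period. It is defined up to scaling. A strategy is \emph{positional} if it depends only on the current vertex.

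\begin{lemma}\label{lem:split}
Let $\mathcal W$ be a set of non-zero vectors of edge counts that is closed under addition and invariant under scaling. Call an ultimately periodic play \emph{good} if its period vector is in $\mathcal W$. From each vertex, either player $X$ has a finite-state strategy under which all ultimately periodic plays are good, or the opponent has a positional strategy under which none is good.
\end{lemma}

\begin{proof}
We use induction on the number of edges. If the opponent has no choices, then $X$ can follow a good play if there is one, and otherwise the opponent wins. So let $v$ be a vertex of the opponent with at least two outgoing edges. Split these edges into two non-empty sets, giving smaller games $G_1$ and $G_2$. If the opponent wins either game from the start vertex, the same positional strategy wins the whole game. Otherwise $X$ wins both from the start vertex. If $X$ loses some $G_j$ from $v$, then its winning strategy in $G_j$ never visits $v$, and so wins the whole game.

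In the remaining case, $X$ has winning strategies $\sigma_1,\sigma_2$ from $v$ in $G_1,G_2$. It follows its winning strategy for $G_1$ until the first visit to $v$. After that, the play is cut into segments at the visits to $v$. On a segment that starts with an edge of $G_j$, it resumes $\sigma_j$ from where it last stopped. This is a finite-state strategy. Take a consistent ultimately periodic play. If it visits $v$ finitely often, it shares a tail with a good play of $G_1$ or $G_2$. Otherwise, for each $j$, the segments of type $j$ are finite in number or form a good play of $G_j$. The period vector of the whole play is then a sum of one or two elements of $\mathcal W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:duel}]
Play the duel on the finite graph that tracks the machine for $f$ and a parity automaton for $\varphi$. Place the values of $f$ on the edges that complete a round.

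(a) For $t\in\R$, the condition ``$\varphi$ and $\bar f\le t$'' says that the greatest priority in the period is even and the sum of $f-t$ over its rounds is at most $0$. Lemma~\ref{lem:split} applies. So for each $t\notin W$, the opponent has a positional strategy under which every lasso satisfying $\varphi$ has $\bar f>t$. Such a strategy also works for all smaller $t$. The set $\R\setminus W$ is non-empty and there are finitely many positional strategies, so one of them works for all $t\notin W$. Under it, every lasso satisfying $\varphi$ has $\bar f\in W$.

(b) Suppose that $X$ has a paced strategy. Consider the finite graph of pairs of a vertex and a strategy state that are reachable under it. Every cycle without ticks has sum of $f-c$ at most $0$. Hence every path without ticks has sum at most some constant $B$. By imagining a tick after every $m$-th round, $X$ forces ``$\varphi$ and $\bar f\le c+B/m$''. Thus $(c,\infty)\subseteq W$.

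Conversely, take the graph of the timed duel, and let each vertex also store the greatest priority seen since the last tick. Label each tick edge with this stored priority. Let $\mathcal W$ consist of two kinds of vectors: those that contain a tick edge and whose greatest tick label is even, and those that contain no tick edge and have sum of $f-c$ at most $0$. This set is closed under addition and invariant under scaling. A winning strategy of $X$ in Lemma~\ref{lem:split} is then a paced strategy.

If there is none, the opponent has a positional strategy under which no play is good. Every reachable simple cycle without ticks that this strategy allows has average greater than $c$, and hence at least $c+\eta$ for a fixed $\eta>0$. The opponent can use the strategy in the plain duel by keeping the ticks private. Against any finite-state strategy of $X$, the resulting lasso violates $\varphi$ or has $\bar f\ge c+\eta$. So $c+\eta/2\notin W$.
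\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ne}]
Suppose that a Nash equilibrium generates $\rho$, and let $ha$ be a prefix of $\rho$. From $(h,a_{-i})$, let the coalition continue with its equilibrium strategies. Agent $i$ can obtain any consistent lasso by a finite-state deviation, so it strictly prefers none of them to $\rho$. This says that $\bar p_i(\rho)\in D_k(h,a_{-i})$ for its active role $k$. As the prefix was arbitrary, $\bar p_i(\rho)\in U_k(\rho)$.

Conversely, suppose that the condition holds. Then $\bar p_i(\rho)\in D_k(g)$ whenever $g=h\cdot(a_{-i},y)$ and $ha$ is a prefix of $\rho$. Choose a coalition strategy from $g$ that witnesses this. Finitely many machines suffice, since the choice need depend only on $i$ and on the states of the machine for $p$ and the automaton for $\gamma_i$. Let all agents follow $\rho$. If the first departure from $\rho$ is made by a single agent, the others switch to the corresponding coalition strategy. This finite-state profile is a Nash equilibrium that generates $\rho$.
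\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:auto}]
Let $\ell$ be the size of the input.

\smallskip\noindent\emph{Step 1: patterns.}
The \emph{pattern} of a labelling records the following data at each history $h$ and for each agent $i$, where $k$ ranges over the roles of $i$:
\begin{itemize}
\item[(P1)] the total preorder on $-\infty$, $+\infty$, $w_i(h)$ and the $c_k(h)$, and which rays $V_k(h)$ are closed;
\item[(P2)] for each $x\in A_{-i}$, the total preorder on $-\infty$, $+\infty$, the $c_k(h)$ and the $c_k(ha)$ with $a_{-i}=x$, and which rays $V_k(ha)$ are closed.
\end{itemize}
This takes $\poly(\ell)$ bits per history. An \emph{abstract pattern} is an assignment of such data to all histories, subject to three conditions. First, the data agree wherever they refer to the same quantities, within one history or between a history and its successor. Second, $-\infty\le c_k\le+\infty$ and $-\infty<w_i<+\infty$, and rays with infinite supremum are marked closed. Third, the requirements in the definition of a labelling hold. In particular, each ray changes finitely often on each branch.

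The tests refer only to (P1) and to the positions of drops, so they apply to abstract patterns. The pattern of a certificate is an abstract pattern that passes the tests.

\smallskip\noindent\emph{Step 2: the automaton.}
Extend the label of each history by the states of the goals' parity automata, written in binary. Labels now have $2^{\poly(\ell)}$ bits. We build an alternating parity tree automaton with $2^{\poly(\ell)}$ states and priorities that accepts exactly the correctly extended abstract patterns passing the tests. It is a conjunction of four parts.

\emph{Local conditions.} Each label must be well formed, and it prescribes certain bits in the labels of its successors. Two states per bit check this. This also checks the states of the goals' automata.

\emph{Conditions on all branches.} These are the finiteness of changes and the tests of positive literals. A violation on a branch is recognised by a nondeterministic B\"uchi automaton with $2^{\poly(\ell)}$ states. For a literal, this automaton guesses which goals hold, and checks the guess and $\psi$ using (F1). For $\Elim$, it guesses one of at most $(n+1)^n$ chains and checks (L1) and (L2). For $\Keep$, it guesses an agent $i$ and checks that $w_i>c^i$ infinitely often or that $w_i\notin V^i$ almost always. We run the duals of these automata on all branches.

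\emph{Conditions on some branch.} The test of a negative literal is recognised by a B\"uchi automaton of the same kind. We run it on a guessed branch.

\emph{Tests (C) and (D).} From each relevant position we start a copy that plays the timed duel. Moves of the tested player are disjunctions, and the opponent's moves and ticks are conjunctions. In (C), moves that cause a drop are disallowed. The remaining winning condition is a Boolean combination of the parity condition for $\gamma$, read from the labels, and a constant number of conditions of the form ``event $e$ occurs infinitely often''.

Such a combination becomes a single parity condition with memory polynomial in the number of priorities. Add an event that occurs at every step. Keep the events in a list, moving those that occur to the front, and store for each the greatest priority seen since it last occurred. At each step, let $j$ be the last place in the old list whose event occurs. Let $m$ be the priority stored for that event, updated with the current one. Output a priority that increases with $(j,m)$ in lexicographic order. Make it even exactly when the combination would be true if the first $j$ events were the recurring ones and $m$ were the greatest recurring priority. On any play, the greatest pair that recurs consists of the number of recurring events and the greatest recurring priority. So the outputs decide the combination.

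By (F3), we can test emptiness in time $2^{2^{\poly(\ell)}}$. If the language is empty, there is no certificate. Otherwise we obtain a regular abstract pattern that passes the tests and has $K\le2^{2^{\poly(\ell)}}$ states. It remains to turn it into a regular steep certificate.

\smallskip\noindent\emph{Step 3: the numbers.}
On any branch, each $c_k$ decreases strictly fewer than $K$ times. Otherwise the machine for the pattern would have a reachable cycle containing a decrease, and some branch would have infinitely many.

Fix an agent $i$ with $r$ roles, and put $M=(rK+1)^r$. We represent each $c_k$ by an integer $v_k\in[0,M]$, where $0$ stands for $-\infty$ and $M$ for $+\infty$. We also keep a counter $d$. Initially $d=rK$ and all $v_k=M$. We maintain the order prescribed by the pattern, together with the following invariant:
\begin{quote}
If $u<u'$ are neighbours in $\{0,M\}\cup\{v_k\}_k$, then $u'-u\ge(d+1)^j$, where $j$ is the number of roles with $v_k\ge u'$.
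\end{quote}
On reading $a$, process the roles whose $c_k$ decreases one at a time, in a fixed order. The preorder (P2) for $x=a_{-i}$ locates the new value of $c_k$ among $-\infty$ and the values currently held. If it equals one of them, copy the corresponding integer. Otherwise it falls between neighbours $u<u'$ with $u'\le v_k$, so $j\ge1$, and we set $v_k=u'-d^{\,j-1}$. In both cases we then decrease $d$ by one. There are fewer than $rK$ such steps on a branch, so $d$ stays positive.

To check the invariant, let $d$ be the value of the counter before the step. The upper part of the divided gap has length $d^{\,j-1}$, with $j-1$ roles at or above its top. The lower part has length at least $(d+1)^j-d^{\,j-1}\ge d^{\,j}$, with $j$ roles at or above its top. The count $j$ of any other gap does not increase. If the old value of $v_k$ disappears, two gaps merge into one that contains the upper gap and has the same top. So the invariant is preserved.

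Now put $c_k=(n+1)^{2v_k}$ whenever $0<v_k<M$, and take closedness from the pattern. If the pattern says that $w_i=c_k$ for some $k$, use that value for $w_i$. Otherwise put $w_i=(n+1)^{2u+1}$, where $u$ represents the greatest of $-\infty$ and the $c_k$ that lie below $w_i$.

The new rays of agent $i$ depend only on $(h,a_{-i})$. So we have a regular steep labelling with the same data (P1) and the same drops as the pattern. It is therefore a certificate. Its machine stores a state of the pattern and, for each agent, the counter $d$ and the integers $v_k$. Both the number of its states and the bit length of its outputs are at most $2^{2^{\poly(\ell)}}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
We adapt a standard example (see~\cite{KV}). There is one agent, with goal $\top$ and actions $\Sigma=\{0,1,\#,\&\}$. The state is labelled by the last action, and there are no costs. The equilibrium outcomes are the cheapest lassos. The objective says that if $\&$ is played, then the $m$ actions after the first $\&$ also follow some earlier $\#$:
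\[
\X\Big(\G\neg\&\ \vee\ \neg\&\Until\Big(\#\wedge\bigwedge_{j=1}^m\bigvee_{\sigma\in\Sigma}\big(\X^j\sigma\wedge(\neg\&\Until(\&\wedge\X^j\sigma))\big)\Big)\Big).
\]
This formula has length $O(m^2)$. A finite machine can detect a violation $m$ rounds after the first $\&$. Charging $1$ forever after a violation, and $0$ otherwise, fully implements the objective.

For $B\subseteq\{0,1\}^m$, let $h_B$ be a concatenation of the words $\#u$ with $u\in B$. For $u\in\{0,1\}^m$, the lasso $h_B\,\&\,u\,0^\omega$ meets the objective exactly when $u\in B$. Suppose that a fully implementing scheme reaches the same state on $h_B$ and $h_{B'}$. Then for every $u$ the two corresponding lassos cost the same, so both or neither are equilibrium outcomes. Hence $B=B'$, and the scheme has at least $2^{2^m}$ states.
\end{proof}

\end{document}
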